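# Recovering Generic Euclidean Submanifolds from Linear-Projection Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-projection diffusion (LPD) propagates tangent vectors over a data manifold by projecting them from one tangent space to the next. We ask how much of the ambient shape of the manifold is retained by its infinitesimal generator. For submanifolds of dimension $d\ge2$ in $\mathbb R^m$, $m>d$, the answer changes at $m=d(d+1)$.

The inner products between derivatives of a parametrization are rational functions of the coefficients of the generator and their derivatives if and only if $m<d(d+1)$. In this range, a generic smooth immersion of a closed connected manifold is determined by its LPD generator, up to a rigid motion, among all immersions into $\mathbb R^m$. The determination is local, and it is Hölder stable under a smoothness bound. When $m>d(d+1)$, a generic immersion has nontrivial smooth deformations, with arbitrarily small support, that leave the generator unchanged. The generators of diffusion maps and vector diffusion maps admit no such rational formulas once $m\ge d(d+1)/2$.

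*Keywords:* Diffusion maps, linear-projection diffusion, manifold learning, third fundamental form, generic rigidity

## 1. Introduction

High-dimensional data are often modeled as samples from a $d$-dimensional submanifold of $\mathbb R^m$. Kernel methods replace the samples by an operator and then work with its eigen-decomposition. Whatever the operator fails to record is unavailable to the rest of the analysis, so it is important to know what it records.

For the two best-known diffusion constructions, the small-scale limit is intrinsic. Diffusion maps [4] lead to the Laplace–Beltrami operator, and vector diffusion maps [12] lead to the connection Laplacian. Both depend only on the induced metric, so neither distinguishes a submanifold from an isometric bending of it.

The patch-to-tensor embedding [11] compares neighboring tangent spaces by linear projections, whereas vector diffusion maps orthogonalize these projections. Wolf and Averbuch [15] studied the continuous limit of the resulting linear-projection diffusion (LPD). They expressed its generator as a projected componentwise Laplacian and suggested that the effects of curvature cancel in the limit. In fact, one curvature term survives. The generator differs from the connection Laplacian by the third fundamental form, which is the sum of the squared shape operators (see also [2]). This is a single $d\times d$ symmetric matrix at each point, regardless of the codimension.

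In this paper, we find when this term suffices to recover the whole submanifold. Theorem 4.1 shows that rational reconstruction formulas exist exactly when $m<d(d+1)$. Theorem 5.2 deduces that, in this range, a generic immersion is determined by its generator among all immersions into the same space. Theorem 6.2 shows that generic immersions are not determined when $m>d(d+1)$. For example, LPD determines every connected open piece of a generic surface in $\mathbb R^3$, $\mathbb R^4$ or $\mathbb R^5$.

Recovery from the metric alone is a classical subject. Allendoerfer [1] and Berger, Bryant and Griffiths [3] proved uniqueness for nondegenerate submanifolds in ranges of codimension that grow linearly with $d$. In [3], general immersions with $m-d\le(d-1)(d-2)/2$ were also shown to be determined up to finitely many constants. For $m\ge d(d+1)/2$, the metric yields no reconstruction formula (Proposition 4.2). The metric together with the third fundamental form was studied for hypersurfaces by Dajczer and Gromoll [6], and for surfaces in $\mathbb R^4$ by Vlachos [14], who constructed special deformable families. We know of no earlier threshold for this pair.

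Our starting point is borrowed from the generic global rigidity of finite frameworks [5, 8]: two generic configurations with the same measurements have the same first-order variations of these measurements. For LPD, the leading part of the linearized measurement is degenerate in high codimension, and the main work is to extract third-order information from its lower-order terms. The deformations follow Gromov's strategy of inverting underdetermined operators by differential operators [9, §2.3.8], which De Leo [7] carried out for the metric in a range of dimensions.

Section 2 fixes the notation. Section 3 computes the generator and its linearization. The reconstruction formulas are proved in Section 4 and applied in Section 5. Section 6 constructs the deformations.

## 2. Manifold representation

Let $\mathcal M$ be a closed connected smooth manifold of dimension $d\ge2$, and let $f:\mathcal M\to\mathbb R^m$, $m>d$, be a smooth immersion. Set $s\triangleq d(d+1)/2$. In local coordinates, with summation over repeated indices, the three fundamental forms are

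$$g_{ij}\triangleq\partial_if\cdot\partial_jf,\qquad B_{ij}\triangleq\nabla_i\nabla_jf=\Pi\,\partial_{ij}f,\qquad h_{ij}\triangleq g^{kl}B_{ik}\cdot B_{jl}.\tag{2.1}$$

Here $\Pi$ is the projection on the normal space, and the Levi-Civita connection $\nabla$ acts on each ambient coordinate separately. The pair $\mathcal D(f)\triangleq(g,h)$ has $2s$ components. They are polynomials in $1/\det g$ and the first and second derivatives of $f$.

Two immersions are *congruent* if $\tilde f=Rf+b$ with $R\in O(m)$ and $b\in\mathbb R^m$. Congruent immersions have the same inner products

$$\Gamma_{\alpha\beta}\triangleq\partial^\alpha f\cdot\partial^\beta f,\qquad|\alpha|,|\beta|\ge1.\tag{2.2}$$

We write $\mathcal S^k$ for the symmetric covariant $k$-tensors, so $\dim\mathcal S^2=s$ and $\dim\mathcal S^3=s_3\triangleq\binom{d+2}3$. We set $\xi\odot\eta\triangleq\operatorname{sym}(\xi\otimes\eta)$. Contraction with a vector $v$ is denoted by $\iota_v$. For a covector $\xi$, $\iota_\xi$ is contraction with its $g$-dual vector.

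## 3. Linear-projection diffusion

Assume for the moment that $f$ is an embedding. Let $O_x=df_x$ be the isometric inclusion of $T_x\mathcal M$ in $\mathbb R^m$, and let $O_x^T$ be its adjoint. Let $p(x,y)$ be the kernel $e^{-\|f(x)-f(y)\|^2/4\varepsilon}$, normalized to have integral one in $y$ with respect to the volume measure.

**Definition 3.1** (LPD operator [11, 15])**.** *The LPD operator acts on tangent vector fields by*
$$Gv(x)=\int p(x,y)\,O_x^TO_y\,v(y)\,dy.$$
*Its infinitesimal generator is $\mathcal L_fv\triangleq\lim_{\varepsilon\to0}(v-Gv)/\varepsilon$.*

### 3.1. Infinitesimal generator

Proposition 3.2 identifies the coefficients of the generator. The formula is known (compare [2]), and we include its short proof.

**Proposition 3.2.** *On smooth vector fields, $\mathcal L_f=\nabla^*\nabla+g^{-1}h$. Thus, $\mathcal L_f=\mathcal L_{\tilde f}$ if and only if $\mathcal D(f)=\mathcal D(\tilde f)$.*

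*Proof.* The scalar kernel $p$ has generator $-\Delta$, where $\Delta=\operatorname{div}\operatorname{grad}$ [4]. Applying this to the ambient coordinates of $Ov$ gives $\mathcal L_fv=-O^T\Delta(Ov)$. Since $\partial_i(Ov)=O\nabla_iv+B(\partial_i,v)$, integration by parts gives
$$\int\langle\mathcal L_fv,v'\rangle=\int\langle\nabla v,\nabla v'\rangle+h(v,v').$$
This proves the formula. The principal symbol of $\mathcal L_f$ determines $g$, and subtracting $\nabla^*\nabla$ then determines $h$. $\square$

The field $\Delta(Ov)$ generally has a normal component, so the identity in [15, Theorem 4.2] should be read after tangential projection. For immersions, and on open subsets of $\mathcal M$, we take the formula in Proposition 3.2 as the definition of $\mathcal L_f$.

### 3.2. Linearization

Let $\Lambda_fw=(\delta g,\delta h)$ be the derivative of $\mathcal D$ at $f$ in the direction $w$. Define
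$$X_i\triangleq\nabla_if\cdot w,\qquad Y_{ij}\triangleq\nabla_i\nabla_jf\cdot w,\qquad Z_{kij}\triangleq\nabla_k\nabla_i\nabla_jf\cdot w.\tag{3.1}$$
Then
$$\tfrac12\delta g=\operatorname{sym}\nabla X-Y,\tag{3.2}$$
$$\tfrac12\delta h=\operatorname{sym}\nabla(\operatorname{div}Y-\operatorname{tr}Z)-\operatorname{sym}\operatorname{div}Z+E_f(w,\delta g),\tag{3.3}$$
where $(\operatorname{div}Y)_j=\nabla^lY_{jl}$, $(\operatorname{tr}Z)_j=g^{kl}Z_{kjl}$ and $(\operatorname{div}Z)_{ij}=\nabla^lZ_{ijl}$. The term $E_f$ is linear in its arguments and does not differentiate them.

Eq. 3.2 is the product rule. For Eq. 3.3, note that $\delta B_{ij}-\nabla_i\nabla_jw$ is tangential. Hence $\frac12\delta h_{ij}$ is the symmetric part of $g^{kl}B_{jl}\cdot\nabla_i\nabla_kw$, plus a term linear in $\delta g$. It remains to substitute
$$B_{jl}\cdot\nabla_i\nabla_kw=\nabla_i\nabla_kY_{jl}-\nabla_iZ_{kjl}-\nabla_kZ_{ijl}+\nabla_k\nabla_iB_{jl}\cdot w.$$

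We will use these identities in an algebraic setting (see [10]). A *differential field* is a field $\mathbb U\supseteq\mathbb R$ with commuting $\mathbb R$-linear derivations $\partial_1,\dots,\partial_d$. They extend uniquely to its algebraic closure. A tuple $f\in\mathbb U^m$ is *generic* if its entries and all their derivatives are algebraically independent over $\mathbb R$. All the formulas above make sense for such a tuple, with a bilinear dot product.

The ring $\mathbb D=\mathbb U[\partial_1,\dots,\partial_d]$ of linear differential operators is a Noetherian domain. It has a skew field of fractions $\widehat{\mathbb D}$, in which finitely many elements have a common denominator on either side. The order and the principal symbol extend to $\widehat{\mathbb D}$ by
$$\operatorname{ord}(ab^{-1})=\operatorname{ord}a-\operatorname{ord}b,\qquad\sigma(ab^{-1})=\sigma(a)/\sigma(b).$$
If $\operatorname{ord}t\le n$, let $\sigma_n(t)$ be $\sigma(t)$ when the order equals $n$, and zero otherwise. It is a homogeneous rational function of degree $n$ in a covector $\xi$. It is additive in $t$, and $\sigma_{n+n'}(tt')=\sigma_n(t)\sigma_{n'}(t')$.

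The linearization $\Lambda_f$ is a $2s\times m$ matrix over $\mathbb D$. Eqs. 3.2 and 3.3 are operator identities. Thus, they hold for columns $w\in\widehat{\mathbb D}^m$, on which coefficients and derivatives act by left multiplication. Lemma 3.3 adapts the principle from [5, 8] to this setting.

**Lemma 3.3.** *Let $f,\tilde f\in\mathbb U^m$ be generic tuples with $\mathcal D(f)=\mathcal D(\tilde f)$. Then $\Lambda_f\widehat{\mathbb D}^m=\Lambda_{\tilde f}\widehat{\mathbb D}^m$.*

*Proof.* The derivatives of $\mathcal D$ up to a fixed order define a rational map on a finite-dimensional space of jets. Let $\mathcal Y$ be the Zariski closure of its image. The jets of $f$ and $\tilde f$ are mapped to the same generic point of $\mathcal Y$. In characteristic zero, the Jacobians at both jets map onto the tangent space of $\mathcal Y$ at this point. Hence their rows satisfy the same linear relations over $\mathbb U$.

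These rows are the coefficient lists of the rows of $\partial^\alpha\Lambda_f$ and $\partial^\alpha\Lambda_{\tilde f}$, respectively. Therefore, the two matrices have the same left annihilator in $\mathbb D^{1\times2s}$. After clearing denominators, they have the same left annihilator over $\widehat{\mathbb D}$, and so the same column space. $\square$

## 4. Reconstruction from the generator

Let $\mathbb F$ be the differential field of real rational functions in the indeterminates $\partial^\alpha f_a$, $|\alpha|\ge0$, $1\le a\le m$. Let $\mathbb K\subseteq\mathbb F$ be generated over $\mathbb R$ by the components of $g$ and $h$ and all their derivatives. Its elements are the quantities that can be computed rationally from the LPD generator. Theorem 4.1 shows when they include the inner products in Eq. 2.2.

**Theorem 4.1.** *Let $d\ge2$ and $m>d$. All the inner products $\Gamma_{\alpha\beta}$ belong to $\mathbb K$ if and only if $m<d(d+1)$.*

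For hypersurfaces, such formulas can be written by hand. The Gauss equation gives $\mathrm{Ric}+h=\Delta f\cdot B$, so for $m=d+1$,
$$B_{ij}\cdot B_{kl}=\frac{(\mathrm{Ric}+h)_{ij}\,(\mathrm{Ric}+h)_{kl}}{\operatorname{tr}_g(\mathrm{Ric}+h)}.$$
In general, our proof is indirect. Section 4.1 proves necessity, and Sections 4.2–4.4 prove sufficiency.

### 4.1. Necessity of the dimension bound

**Proposition 4.2.** *Consider $N$ elements of $\mathbb F$ that do not involve the undifferentiated $f$. If the differential field $\mathbb K'$ that they generate contains every $\Gamma_{\alpha\beta}$, then $m<N$.*

*Proof.* Take $\mathbb U=\mathbb F$, and let $\Lambda$ be the $N\times m$ linearization of the given elements. Choose $m$ derivatives of $f$ of positive order that form a basis of $\mathbb F^m$. Every other derivative of positive order is a combination of them with coefficients in $\mathbb K'$. Thus, $\mathbb F$ is finitely generated as a field over $\mathbb K'$. By the chain rule, the linearizations of these generators span $\mathbb D^{1\times m}/\mathbb D^{1\times N}\Lambda$ over $\mathbb F$.

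This quotient is therefore finite-dimensional. Consequently, for each unit row $e_a$ and $i=1,2$, there is a monic $p_{a,i}\in\mathbb F[\partial_i]$ such that
$$p_{a,i}\,e_a\in\mathbb D^{1\times N}\Lambda.\tag{4.1}$$
In particular, $\Lambda$ is injective on $\widehat{\mathbb D}^m$, so $m\le N$.

Suppose that $\Lambda w\in\mathbb D^N$. By Eq. 4.1, both $p_{a,1}w_a$ and $p_{a,2}w_a$ lie in $\mathbb D$. If $w_a\ne0$, the denominator of its symbol divides a power of $\xi_1$ and a power of $\xi_2$, so the symbol is a polynomial. Subtract a differential operator with this symbol and repeat. The order decreases at each step, and a nonzero remainder cannot have negative order. Hence $w_a\in\mathbb D$.

If $m=N$, then $\Lambda$ is invertible over $\widehat{\mathbb D}$, and the last paragraph shows that its inverse is a differential operator. This is impossible, because $\Lambda$ annihilates constant vectors. $\square$

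Taking $N=2s$ proves necessity in Theorem 4.1. Taking $N=s$ shows that the metric, and hence the generators of diffusion maps and vector diffusion maps, give no reconstruction formulas when $m\ge d(d+1)/2$.

### 4.2. Generic spaces of cubic tensors

In the rest of Section 4, $\mathbb U$ is algebraically closed and tensors have components in $\mathbb U$. A covector is *integral* if its coordinates are integers.

**Lemma 4.3.** *Let $g$ be a nondegenerate symmetric form with entries in a subfield $\mathbb U_0$. Let $\mathcal C\subset\mathcal S^3$ be spanned by $p\le s-d-1$ tensors whose components are algebraically independent over $\mathbb U_0$. Then:*

1. *The map $\Theta_\xi:\mathcal S^1\oplus\mathcal C\to\mathcal S^2$, $\Theta_\xi(V,Z)=\xi\odot V-\iota_\xi Z$, is injective for all $\xi$ outside an algebraic set of codimension at least two.*
2. *If $\eta\neq0$ is integral, $q\in\mathcal S^4$, and $\iota_vq\in\mathcal C$ for all $v\in\ker\eta$, then $q$ is a multiple of $\eta^4$. In particular, if $\iota_vq\in\mathcal C$ for all $v$, then $q=0$.*
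3. *If $\eta,\eta'$ are integral and independent, then $\eta^3$, $\eta'^3$ and $(\eta+\eta')^3$ are independent modulo $\mathcal C$.*

*Proof.* For $p=0$ the claims are immediate, since $d\ge2$. Assume that $p\ge1$.

For $\xi\ne0$, the contraction $\iota_\xi$ maps $\mathcal S^3$ onto $\mathcal S^2$, and hence onto the $(s-d)$-dimensional space $\mathcal S^2/(\xi\odot\mathcal S^1)$. The $p$-tuples of cubics with dependent images form a set of codimension $s-d-p+1\ge2$. Thus, the set of bad pairs, each consisting of a covector and a tuple, has codimension at least two. So does its fiber over a generic tuple. Adding the point $\xi=0$ preserves this bound, and part 1 follows.

For part 2, suppose that $v\mapsto\iota_vq$ has rank $k\ge1$ on $\ker\eta$. Its kernel depends on $k(d-1-k)$ parameters. Once the kernel is fixed, $q$ is a quartic in $k+1$ variables. Modulo $\eta^4$ and scaling, such quartics therefore depend on at most
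$$k(d-1-k)+\binom{k+4}4-2=k(d-1-k)+\sum_{j=1}^k\binom{j+3}3-1\tag{4.2}$$
parameters. No $p$-dimensional space contains the image if $k>p$. Otherwise, those that contain it have codimension
$$k(s_3-p)\ge k\binom{d+1}3+k(d+1)\tag{4.3}$$
in the Grassmannian. If $k\le d-2$, each summand in Eq. 4.2 is at most $\binom{d+1}3$. If $k=d-1$, only the last summand exceeds this value, and it does so by $s\le k(d+1)$. In both cases, Eq. 4.2 is strictly smaller than Eq. 4.3. The bad spaces thus lie in a proper subvariety defined over the rationals, which $\mathcal C$ avoids. Hence $k=0$, which means that $q$ is a multiple of $\eta^4$. The last assertion of part 2 follows by using two independent covectors.

Part 3 holds because the three cubes are independent and $p+3\le s_3$. $\square$

Such spaces arise as follows. Let $\phi$ be a generic tuple of length $m'$, where $d+s\le m'\le2s-1$, and let $g$ be induced by $\phi$ or by a subtuple of it. The vectors $\mu$ orthogonal to all first and second derivatives of $\phi$ form a space of dimension $p=m'-d-s$. It has a basis over the field $\mathbb U_0$ generated by these derivatives, and the third derivatives are algebraically independent over $\mathbb U_0$. Therefore, $\mu\mapsto\partial^3\phi\cdot\mu$ maps it isomorphically onto a space $\mathcal C(\phi)$ to which Lemma 4.3 applies.

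### 4.3. Third-order contact

Proposition 4.4 is the main step. It shows that two generic tuples with the same generator have the same normal height functions up to third order.

**Proposition 4.4.** *Let $m<2s$, and let $f,\tilde f\in\mathbb U^m$ be generic with $\mathcal D(f)=\mathcal D(\tilde f)$. For every $\tilde\nu\in\mathbb U^m$ normal to $\tilde f$, there is a unique $\nu\in\mathbb U^m$ such that*
$$\partial^\alpha f\cdot\nu=\partial^\alpha\tilde f\cdot\tilde\nu,\qquad1\le|\alpha|\le3.$$

*Proof.* Uniqueness holds because these derivatives of $f$ span $\mathbb U^m$. Regard $\tilde\nu$ as a column of operators of order zero. By Lemma 3.3, there is $w\in\widehat{\mathbb D}^m$ with $\Lambda_fw=\Lambda_{\tilde f}\tilde\nu$.

To treat all codimensions together, adjoin $2s-1-m$ new differential indeterminates to $\mathbb U$ and pass to the algebraic closure. Append them to $f$ to obtain a generic tuple $\phi$ of length $2s-1$, and append zeros to $w$. We keep the metric $g$ of $f$ and its connection. The tensors $X,Y,Z$ in Eq. 3.1 are unchanged when $f$ is replaced by $\phi$. Set $\mathcal C=\mathcal C(\phi)$.

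The corresponding tensors for $(\tilde f,\tilde\nu)$ are $\tilde X=0$ and two tensors $\tilde Y,\tilde Z$ with entries in $\mathbb U$. By Eq. 3.2, $\delta g=-2\tilde Y$ has order at most zero, and $Y-\tilde Y=\operatorname{sym}\nabla X$. Define
$$\hat Z\triangleq Z-\tilde Z,\qquad V\triangleq\operatorname{div}\operatorname{sym}\nabla X-\operatorname{tr}\hat Z.$$
Subtracting the two versions of Eq. 3.3 gives
$$\operatorname{ord}\big(\operatorname{sym}\nabla V-\operatorname{sym}\operatorname{div}\hat Z\big)\le\max\{\operatorname{ord}w,0\}.\tag{4.4}$$

The first and second derivatives of $\phi$ are linearly independent. We can therefore write $w=c+w'+\mu$, where:

- $c$ has entries in $\mathbb U$, with $\nabla\phi\cdot c=0$ and $\nabla^2\phi\cdot c=\tilde Y$;
- $w'$ is a $\mathbb U$-linear function of $X$ and $\operatorname{sym}\nabla X$, with $\nabla\phi\cdot w'=X$ and $\nabla^2\phi\cdot w'=\operatorname{sym}\nabla X$;
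- $\mu$ is orthogonal to the first and second derivatives of $\phi$.

The operator $\nabla^3-\partial^3$ involves only first and second derivatives, so
$$\hat Z=\partial^3\phi\cdot\mu-Z_0+\nabla^3\phi\cdot w',\qquad Z_0\triangleq\partial^3\tilde f\cdot\tilde\nu-\partial^3\phi\cdot c\in\mathcal S^3.$$

Let $n=\max\{\operatorname{ord}X+2,\operatorname{ord}\mu,0\}$. Then $\operatorname{ord}w'\le n-1$, and $w$, $V$ and $\hat Z$ have order at most $n$. Taking the symbol of order $n+1$ in Eq. 4.4 yields
$$\Theta_\xi\big(\sigma_n(V),\ \partial^3\phi\cdot\sigma_n(\mu)\big)=-\iota_\xi\,\sigma_n(Z_0).\tag{4.5}$$

Suppose that $n>0$. The right-hand side vanishes, so Lemma 4.3(1) gives $\sigma_n(V)=0$ and $\sigma_n(\mu)=0$. With $X'=\sigma_{n-2}(X)$, the definition of $V$ now gives
$$|\xi|^2X'+\langle\xi,X'\rangle\xi=0.$$
Pairing with $\xi$ shows that $\langle\xi,X'\rangle=0$, and then $X'=0$. This contradicts the definition of $n$.

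Thus $n=0$, and the right-hand side of Eq. 4.5 is the polynomial $-\iota_\xi Z_0$. By Cramer's rule and Lemma 4.3(1), the two arguments of $\Theta_\xi$ are rational functions with no poles outside a set of codimension two. Hence they are polynomials. Since they are homogeneous of degree zero, they do not depend on $\xi$. Denote them by $V_0\in\mathcal S^1$ and $Z_1\in\mathcal C$.

The symmetric tensor $Z'=Z_1-Z_0$ satisfies $\iota_\xi Z'=\xi\odot V_0$ for all $\xi$. In an orthonormal basis, for $i\ne k$, this gives $Z'_{kii}=0$ and $Z'_{iik}=\frac12(V_0)_k$. Symmetry forces $V_0=0$, so $Z'=0$ and $Z_0\in\mathcal C$.

We have shown that the vector $(\partial^\alpha\tilde f\cdot\tilde\nu)_{1\le|\alpha|\le3}$ lies in the span of the $2s-1$ vectors $(\partial^\alpha\phi_a)_{1\le|\alpha|\le3}$. Suppose that it were not in the span of the first $m$. The appended vectors have algebraically independent entries over the original field, and $2s\le d+s+s_3$. All $2s$ vectors would then be independent, which is a contradiction. So it lies in the span of the first $m$, with coefficients in the original field. $\square$

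This proof explains the threshold. When $m\ge d+s$, there are $m-d-s$ normal directions in which a displacement does not change the metric to first order. Such a displacement changes $h$ through the cubic tensor $Z$. After the terms $\xi\odot V$ are discarded, $s-d$ equations remain to detect it. They outnumber the unknowns exactly when $m<2s$.

### 4.4. Congruence

**Proposition 4.5.** *Under the assumptions of Proposition 4.4, there is a matrix $A$ with $A^TA=I$ such that $\partial^\alpha\tilde f=A\,\partial^\alpha f$ for all $|\alpha|\ge1$.*

*Proof.* Define $A$ through its transpose, by $A^T\partial_i\tilde f=\partial_if$ and $A^T\tilde\nu=\nu$ for every normal $\tilde\nu$. The two tuples have the same metric and the same Christoffel symbols. Pairing with tangent and normal vectors of $\tilde f$ therefore gives
$$\partial_i\tilde f=A\,\partial_if,\qquad\partial_{ij}\tilde f=A\,\partial_{ij}f,\qquad\partial_{ijk}\tilde f=A\,\partial_{ijk}f+\psi_{ijk}{}^l\,\partial_l\tilde f,\tag{4.6}$$
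where
$$\psi_{ijkl}=\partial_{ijk}\tilde f\cdot\partial_l\tilde f-\partial_{ijk}f\cdot\partial_lf=B_{ij}\cdot B_{kl}-\tilde B_{ij}\cdot\tilde B_{kl}.$$
The first expression is symmetric in $i,j,k$ and the second in $k,l$, so $\psi\in\mathcal S^4$. Its trace is $h-\tilde h=0$.

Differentiating the first two relations in Eq. 4.6 gives
$$(\partial_nA)\,\partial_if=0,\qquad(\partial_nA)\,\partial_{ij}f=\psi_{ijn}{}^l\,\partial_l\tilde f.\tag{4.7}$$
For $u\in\mathbb U^m$, set $q=u\cdot(\partial^4\tilde f-A\,\partial^4f)\in\mathcal S^4$ and $c_n=(\partial_nA)^Tu$. If $u$ is normal to $\tilde f$, differentiating the third relation gives
$$q_{nijk}=\partial_{ijk}f\cdot c_n+\psi_{ijk}{}^l\,Y_{ln},\qquad Y=\tilde B\cdot u.\tag{4.8}$$
By Eq. 4.7, $c_n$ is then orthogonal to the first and second derivatives of $f$. We show that $\psi=0$ and $\partial_nA=0$.

*Case $m\le d+s$.* The first and second derivatives of $f$ span $\mathbb U^m$, so $c_n=0$. Choose a normal $u\ne0$ that is rational in the first derivatives of $\tilde f$. The components of $Y$ are algebraically independent over these derivatives, so $g^{-1}Y$ has distinct eigenvalues $y_1,\dots,y_d$. In an orthonormal eigenbasis, the symmetry of Eq. 4.8 gives $(y_n-y_k)\psi_{ijkn}=0$. Only the components $\psi_{iiii}$ can be nonzero, and they vanish because $\psi$ is trace-free. Eq. 4.7 now gives $\partial_nA=0$.

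*Case $m>d+s$.* Let $\mathcal C=\mathcal C(f)$. The first and second derivatives of $\tilde f$ are independent, so we can choose a normal $u$ with $Y=\eta\otimes\eta$, for any integral $\eta\ne0$. Eq. 4.8 becomes
$$\iota_vq\equiv\eta(v)\,\iota_\eta\psi\pmod{\mathcal C}.$$
By Lemma 4.3(2), $q$ is a multiple of $\eta^4$. Hence $\iota_\eta\psi$ is a multiple of $\eta^3$ modulo $\mathcal C$. It is also additive in $\eta$, so Lemma 4.3(3) forces $\iota_\eta\psi\in\mathcal C$. Integral covectors span $\mathcal S^1$, so Lemma 4.3(2) gives $\psi=0$.

With $\psi=0$, Eq. 4.8 and the orthogonality of $c_n$ hold for every $u\in\mathbb U^m$. Thus $\iota_vq\in\mathcal C$ for all $v$, and $q=0$. Then $c_n$ is orthogonal to all derivatives of $f$ of orders one to three, so $c_n=0$. Again, $\partial_nA=0$.

In both cases, we obtain $\partial^\alpha\tilde f=A\,\partial^\alpha f$ for all $|\alpha|\ge1$. Equality of the metrics gives $\partial_1f^T(A^TA-I)\,\partial_1f=0$. This is a relation with constant coefficients among the products $\partial_1f_a\,\partial_1f_b$, $a\le b$. Their Wronskian with respect to $\partial_1$ is a nonzero polynomial in the derivatives of $f$, as the substitution $f_a=e^{2^ax_1}$ shows. Hence $A^TA=I$. $\square$

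*Proof of Theorem 4.1.* It remains to prove sufficiency. Let $m<2s$, and suppose that some $\Gamma=\Gamma_{\alpha\beta}$ is not in $\mathbb K$. Then $\Gamma\otimes1-1\otimes\Gamma$ is a nonzero element of the differential ring $\mathbb F\otimes_{\mathbb K}\mathbb F$. In characteristic zero, this ring is reduced and its minimal prime ideals are stable under the derivations. Choose a minimal prime that omits this element, and let $\mathbb U$ be the algebraic closure of the fraction field of the quotient.

The two factors give differential embeddings of $\mathbb F$ in $\mathbb U$ that agree on $\mathbb K$ and differ on $\Gamma$. The two images of $f$ are generic tuples with the same $\mathcal D$ and different inner products. This contradicts Proposition 4.5. $\square$

## 5. Stable determination of generic submanifolds

We now return to smooth immersions, with the $C^\infty$ topology. Fix finitely many closed coordinate balls whose interiors cover $\mathcal M$. The formulas in Theorem 4.1 have denominators, which may vanish at some points. Lemma 5.1 controls their zeros by a standard argument from singularity theory (compare [13]).

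**Lemma 5.1.** *Let $P$ be a nonzero real polynomial in the derivatives of $f$. There are an integer $n$, depending only on $P$, and an open dense set of immersions for which $P[f]$ vanishes to order at most $n$ at every point of every coordinate ball.*

*Proof.* Let $\Sigma_n$ be the real algebraic set of jets at which $\partial^\alpha P=0$ for all $|\alpha|\le n$. Take a jet in an irreducible component of $\Sigma_n$. Some polynomial map has this jet at the origin and has $P\ne0$ at another point. For this map, some derivative of $P[f]$ is nonzero at the origin.

Thus, for large $n'$, the set $\Sigma_{n'}$ does not contain the full preimage of any component of $\Sigma_n$. These preimages are irreducible, so $\operatorname{codim}\Sigma_{n'}>\operatorname{codim}\Sigma_n$ unless $\Sigma_n$ is already empty. Eventually the codimension exceeds $d$. By Thom's transversality theorem and compactness, an open dense set of immersions then avoids $\Sigma_n$. $\square$

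In Theorem 5.2, only $f$ is required to be generic. The competing immersion need not be generic or close to $f$.

**Theorem 5.2.** *Let $2\le d<m<d(d+1)$. There are $k\in\mathbb N$ and $\theta>0$, depending only on $d$ and $m$, and an open dense set of immersions $f:\mathcal M\to\mathbb R^m$ with the following properties.*

1. *If $\Omega\subseteq\mathcal M$ is open and connected, and a smooth immersion $\tilde f:\Omega\to\mathbb R^m$ satisfies $\mathcal L_{\tilde f}=\mathcal L_f$ on $\Omega$, then $\tilde f$ is congruent to $f|_\Omega$.*
2. *For every $\kappa>0$ there is $C=C(f,\kappa)$ such that all smooth immersions $\tilde f:\mathcal M\to\mathbb R^m$ with $\|\tilde f\|_{C^k}\le\kappa$ satisfy*
$$\min_{R\in O(m),\,b\in\mathbb R^m}\|\tilde f-Rf-b\|_{C^1}\le C\big(\|\tilde g-g\|_\infty+\|\tilde h-h\|_\infty\big)^\theta.$$

*Proof.* By Theorem 4.1, there are polynomials $P$ and $P_{\alpha\beta}$ in the derivatives of $(g,h)$, up to some order $\ell$, such that $P\ne0$ in $\mathbb F$ and
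$$P\,\Gamma_{\alpha\beta}=P_{\alpha\beta},\qquad1\le|\alpha|,|\beta|\le4.\tag{5.1}$$
In terms of $f$, the only denominators here are powers of $\det g$. So Eq. 5.1 holds for every immersion in every chart. Apply Lemma 5.1 to the numerator of $P$.

Let $J$ be the $m\times(d+s+s_3)$ matrix of derivatives of $f$ of orders one to three. The matrices of rank less than $m$ have codimension $d+s+s_3-m+1>d$. We may therefore also require that $J$ has rank $m$ everywhere. These requirements define the open dense set.

We first compare the inner products in Eq. 5.1. In part 1, they agree where $P[f]\ne0$, and hence everywhere by continuity. In this case, set $\eta=0$.

In part 2, let $\delta=\|\tilde g-g\|_\infty+\|\tilde h-h\|_\infty$ and $k=\max\{2\ell+2,5\}$. We may assume that $\delta$ is small and positive. Then $\tilde g$ is uniformly positive definite, so $(\tilde g,\tilde h)$ is bounded in $C^{2\ell}$. By interpolation, it is within $C\delta^{1/2}$ of $(g,h)$ in $C^\ell$. Eq. 5.1 gives
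$$|P[f]|\,|\tilde\Gamma_{\alpha\beta}-\Gamma_{\alpha\beta}|\le C\delta^{1/2}.$$
By Lemma 5.1 and Taylor's formula, every ball of small radius $r$ centered in a coordinate ball contains a point at which $|P[f]|\ge cr^n$. The inner products are uniformly Lipschitz, so they differ everywhere by at most $C(\delta^{1/2}r^{-n}+r)$. Choose $r=\delta^\theta$ with $\theta=1/(2n+2)$. The difference is then $O(\eta)$, where $\eta=\delta^\theta$.

In both parts, set $J^+=J^T(JJ^T)^{-1}$ and $R(x)=\tilde JJ^+$. Since $JJ^+=I$, the comparison gives
$$R^TR=I+O(\eta),\qquad R^T\partial^\alpha\tilde f=\partial^\alpha f+O(\eta),\qquad1\le|\alpha|\le4.$$
The matrix $R$ is square, so $\partial^\alpha\tilde f=R\,\partial^\alpha f+O(\eta)$ for these $\alpha$. Therefore,
$$\partial_iR=(\partial_i\tilde J)J^++\tilde J\,\partial_iJ^+=R\,\partial_i(JJ^+)+O(\eta)=O(\eta).$$
The matrices from overlapping charts agree up to $O(\eta)$, since $J$ has full rank. By connectedness, $R=R_0+O(\eta)$ for a fixed $R_0\in O(m)$. Integrating $d\tilde f=R_0\,df+O(\eta)$ proves both parts. $\square$

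In applications, the blocks $O_x^TO_y$ are written in arbitrary orthonormal bases, whose relation to the manifold is not recorded. Corollary 5.3 shows that this causes no further loss when $d\ge3$.

**Corollary 5.3.** *Let $3\le d<m<d(d+1)$. For an open dense set of immersions $f:\mathcal M\to\mathbb R^m$, the following holds. Let $\tilde f:\tilde{\mathcal M}\to\mathbb R^m$ be a smooth immersion, and let $U:T\mathcal M\to T\tilde{\mathcal M}$ be a smooth fiberwise linear isometry over a diffeomorphism $\varphi$. If $\mathcal L_{\tilde f}U=U\mathcal L_f$, then $\tilde f\circ\varphi$ is congruent to $f$.*

*Proof.* In addition to the conditions of Theorem 5.2, require the curvature operator of $g$ on 2-forms to be invertible at one point. This is the nonvanishing of a polynomial in the 2-jet, and it holds for a round sphere. So it is an open dense condition.

Replace $\tilde f$ by $\tilde f\circ\varphi$. The second-order terms in $\mathcal L_{\tilde f}U=U\mathcal L_f$ give $\tilde g=g$, and the first-order terms give $\nabla U=0$. Thus $U$ commutes with the curvature, and hence with all of $\mathfrak{so}(d)$ at one point. Since $d\ge3$ and $U$ is parallel, $U=\pm I$. So $\mathcal L_{\tilde f}=\mathcal L_f$, and Theorem 5.2 applies. $\square$

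The hypothesis holds when the two generators have the same eigenvalues and, in suitable bases, the same complete system of eigenfields. These are the limiting ingredients of the patch-to-tensor embedding [11].

## 6. Deformations that preserve the generator

Above the threshold, the linearization behaves in the opposite way. In Proposition 6.1, operators have coefficients in $\mathbb F$, and $^*$ denotes the formal adjoint.

**Proposition 6.1.** *If $m>d(d+1)$, there are a nonzero column $W\in\mathbb D^m$ and a matrix $T\in\mathbb D^{m\times2s}$ such that $\Lambda_fW=0$ and $\Lambda_fT=I$.*

*Proof.* The matrix $\Lambda_f$ has more columns than rows. Solving over $\widehat{\mathbb D}$ and clearing a right denominator gives $W$. Let $n$ be its order. The equation $\delta g=0$ gives $\xi\odot(df\cdot\sigma_n(W))=0$, so $\Pi\,\sigma_n(W)=\sigma_n(W)\ne0$.

We claim that $\Lambda_f^*\omega=0$ has no nonzero solution in any differential extension field of $\mathbb F$. Write $\omega$ as a pair of symmetric matrices $(a^{ij},b^{ij})$, so that $\Lambda_f^*\omega$ is the Euler–Lagrange expression of $a^{ij}g_{ij}+b^{ij}h_{ij}$. Let $H_\omega$ be the linearization of this expression in $f$, with $\omega$ fixed. It has order at most four, and Eq. 2.1 gives
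$$\sigma_4(H_\omega)=2\,b^{ij}\xi_i\xi_j\,|\xi|^2\,\Pi.\tag{6.1}$$

The identity $W^*(\Lambda_f^*\omega)=0$ holds for indeterminate $f$ and $\omega$. Linearize it in $f$, and then substitute a solution $\omega$. Every term in which a coefficient of $W^*$ is varied contains $\Lambda_f^*\omega$ or a derivative of it, and so vanishes. What remains is $W^*H_\omega=0$.

By Eq. 6.1, the symbol of order $n+4$ of this product is $\pm2b^{ij}\xi_i\xi_j|\xi|^2\sigma_n(W)^T$. Hence $b=0$. Then $H_\omega$ is the scalar operator $-2\partial_i\circ a^{ij}\partial_j$. Differential operators form a domain, so $a=0$ as well, and the claim follows.

Let $\mathcal N=\mathbb D^{1\times2s}/\mathbb D^{1\times m}\Lambda_f^*$. The symmetric algebra of $\mathcal N$ over $\mathbb F$ is a domain, to which the derivations extend by the product rule. In its fraction field, the classes of the unit rows form a solution of $\Lambda_f^*\omega=0$. By the claim, they vanish. Thus $\mathcal N=0$, which means that $\Lambda_f^*$ has a left inverse over $\mathbb D$. The adjoint of this inverse is $T$. $\square$

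To obtain actual deformations, we use the following form of the Nash–Gromov implicit function theorem [9, §2.3.2].

> Let $\mathcal E$ be a smooth nonlinear differential operator on maps from a Riemannian manifold $\mathcal V$ to $\mathbb R^m$. Assume that, over an open set of finite-order jets, its linearization has a right inverse that is a linear differential operator with coefficients depending smoothly on the jet. Then there is an integer $k$, depending only on the orders involved, with the following property. Let $y$ be smooth with jets in this set, let $\Sigma\subset\mathcal V$ be compact, and let $\eta>0$. For every smooth $e$ supported in $\Sigma$ and sufficiently small in $C^k$, there is a smooth $y'$ with $\mathcal E(y')=\mathcal E(y)+e$ and $\|y'-y\|_\infty<\eta$, which equals $y$ outside the $\eta$-neighborhood of $\Sigma$.

**Theorem 6.2.** *Let $d\ge2$ and $m>d(d+1)$. For an open dense set of immersions $f:\mathcal M\to\mathbb R^m$, the following holds. For every nonempty open $\Omega\subseteq\mathcal M$, there is a smooth family of immersions $f_t$, $|t|<t_0$, with $f_0=f$, such that $f_t=f$ outside $\Omega$ and $\mathcal L_{f_t}=\mathcal L_f$. For $t\ne0$, $f_t$ is not congruent to any reparametrization of $f$.*

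*Proof.* Apply Lemma 5.1 to the product of all the denominators in $W$ and $T$ and the numerator of one nonzero coefficient of $W$. For $f$ in the resulting set, shrink $\Omega$ to a ball in a chart, on whose closure this product does not vanish. The fields $Wu$, $u\in C_c^\infty(\Omega)$, form an infinite-dimensional space, since nonzero ones can be supported in any smaller ball.

The Lie group $\operatorname{Isom}(\mathbb R^m)\times\operatorname{Isom}(\mathcal M,g)$ acts on $f$ by composition. Its orbit map into $C^0(\mathcal M,\mathbb R^m)$ is smooth and proper, so the orbit is an embedded finite-dimensional submanifold. Let $\mathcal T$ be its tangent space at $f$, and choose $y_0=Wu\notin\mathcal T$.

For maps $y(x,t)$ on the product of $\Omega$ with a short interval around zero, define
$$\mathcal E(y)\triangleq\frac{\mathcal D(f+ty)-\mathcal D(f)}t,$$
where derivatives are taken in $x$ only. This operator extends smoothly to $t=0$, where it equals $\Lambda_fy$. Its linearization is $\Lambda_{f+ty}$. On the open set of jets where the denominators do not vanish, it has the right inverse $T$, evaluated at $f+ty$. Let $k$ be the corresponding integer from the implicit function theorem.

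Set $y=y_0+ty_1+\dots+t^ky_k$. The coefficient of $t^j$ in $\mathcal E(y)$ is $\Lambda_fy_j$ plus an expression in $y_0,\dots,y_{j-1}$ that vanishes outside their supports. We have $\Lambda_fy_0=0$, and $T$ lets us successively choose $y_1,\dots,y_k$, supported in $\operatorname{supp}u$, so that $\mathcal E(y)=O(t^{k+1})$. After shortening the interval, the jets of $y$ lie in the required open set.

Let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero. The function $e=-\chi(t/\tau)\,\mathcal E(y)$ is supported in a fixed compact set, and its $C^k$ norm is $O(\tau)$. For small $\tau$, the implicit function theorem gives $y'$ with $\mathcal E(y')=0$ near $t=0$. By taking $\eta$ small, we ensure that $y'$ vanishes near $\partial\Omega$ and that $y'(\cdot,0)\notin\mathcal T$.

Set $f_t=f+ty'$, extended by $f$ outside $\Omega$. For small $t$, it is an immersion with $\mathcal D(f_t)=\mathcal D(f)$. If $f_t$ is congruent to $f\circ\varphi$, then $\varphi$ is an isometry of $g$, so $f_t$ lies in the orbit above. If this happened along a sequence of nonzero $t\to0$, the derivative $y'(\cdot,0)$ would lie in $\mathcal T$. It does not, and the theorem follows. $\square$

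## 7. Conclusion

For $d\ge2$, the information retained by the LPD generator changes at the ambient dimension $d(d+1)$:

1. Rational reconstruction formulas exist exactly when $m<d(d+1)$. In this range, the generator determines a generic immersion among all immersions into $\mathbb R^m$, locally and with conditional Hölder stability.
2. When $m>d(d+1)$, a generic immersion can be deformed nontrivially inside any open set without changing the generator.

At $m=d(d+1)$, we proved only that no rational formulas exist. We leave open whether a generic closed submanifold is globally determined in this dimension. Further work is also needed to bound the order of the formulas, which would make the stability exponent explicit, and to obtain recovery rates from finitely many patches.
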